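# ON THE UNIQUENESS OF M-FUNCTIONALS WITH AUXILIARY SCALE: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Tatsuoka and Tyler showed that the multivariate M-functionals with auxiliary scale have location zero and spherical scatter at any density which is invariant under permutations and sign changes, M-concave and unimodal in each coordinate, provided either the bounded loss is strictly increasing or the density is strictly M-concave (in dimension one, strictly unimodal). We give a short, self-contained proof. The idea is to add $\|x\|^2$ to an optimal squared Mahalanobis distance and to examine the reflections which preserve the sum. No matrix factorization, induction on the dimension or convolution theorem is needed.

Under the same conditions, the argument shows that there is no other local minimum. Two examples show that the unimodality conditions, which are implicit in the original statement, cannot be omitted.

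*Key words and phrases.* M-concavity, M-functionals, minimum volume ellipsoid, reflections, S-functionals, unimodal distributions.

## 1. Introduction and summary.

High breakdown point functionals of location and scatter are usually defined by nonconvex minimization problems, and their asymptotic theory requires the minimizer to be unique. Davies (1987) proved uniqueness for the S-functionals at unimodal elliptical distributions. Tatsuoka and Tyler (2000), hereafter TT, placed the S-, CM- and MM-functionals in a single class, the M-functionals with auxiliary scale. Their Theorem 4.2 gives joint uniqueness of location and scatter for a much larger family of distributions, including those with independent and identically distributed $t$ components. It remains a basic tool; see, for example, Lopuhaä (2025).

The only earlier proof known to us is that of TT, which has two stages. The first removes the location and the off-diagonal part of the scatter matrix, by a Cholesky factorization, an induction on the dimension and a univariate form of Anderson's (1955) inequality. The second equalizes the diagonal by a multiplicative form of the convolution theorem of Marshall and Olkin (1974), which in turn rests on the decomposition of a majorization into transfers between two coordinates. Related inequalities for ellipsoids aligned with the axes are given by Tong (1982).

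We replace both stages by one observation. Let $q$ be the squared Mahalanobis distance, and let $T$ be an affine involution which preserves $q(x)+\|x\|^2$. Then $T$ increases $q$ exactly when it moves a point closer to the origin. If $T$ moves points along coordinate lines or coordinate hyperbolas, the closer point has at least as high a density, and so $q\circ T$ fits the distribution at least as well as $q$. The strict form of this comparison forces a minimizer to be invariant under sign changes and permutations, and hence to equal $\|x\|^2$.

The identity (4) behind the comparison is not new. It is the two-point device used by TT for their Lemma 3.5 and, following Marshall and Olkin, for their Theorem 4.1; see Eaton and Perlman (1977) for the role of reflection groups in such inequalities. Obtaining an extremizer by compactness and then testing it against reflections is also familiar from the theory of polarization [see Burchard (2009)]. Our contribution is to take the reflections from the symmetries of $q(x)+\|x\|^2$, so that one lemma controls location, correlation and relative scale, together with the cases of equality.

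Section 2 states the problem and the conditions. Section 3 gives the reflection lemma, and Section 4 deduces the theorem. Section 5 contains some comments and the two examples. The three lemmas are proved in the Appendix.

## 2. The minimization problem.

### 2.1. *Definitions and conditions.*

Let $X$ have distribution $F$ with density $f$ on $\mathbb R^p$. Let $\Theta(p)$ consist of the pairs $(\mu,\Gamma)$ with $\mu\in\mathbb R^p$ and $\Gamma$ a symmetric positive definite matrix of determinant 1. Given a scale $\sigma=\sigma(F)>0$, an M-functional with auxiliary scale is a pair $(\mu(F),V(F))=(\mu,\sigma^2\Gamma)$, where $(\mu,\Gamma)$ minimizes

$$
E\big[\rho\{(X-\mu)'\Gamma^{-1}(X-\mu)/\sigma^2\}\big] \tag{1}
$$

over $\Theta(p)$.

**CONDITION 2.1.** The function $\rho$ is nondecreasing on $[0,\infty)$, with $\rho(0)=\rho(0+)=0$ and $0<\rho(\infty)<\infty$.

For $x,y$ in the open positive orthant $\mathbb R^p_+$, write $y\prec_M x$ if, for each $k$, the product of the $k$ largest coordinates of $y$ is at most the corresponding product for $x$, with equality when $k=p$. Following TT, call $f$ *M-concave* if $y\prec_M x$ implies $f(y)\ge f(x)$. Call it *strictly M-concave* if this inequality is strict whenever $y$ is not a permutation of $x$.

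**CONDITION 2.2.** The density $f$ is invariant under permutations and sign changes of the coordinates, is M-concave, and is nonincreasing in each coordinate on $\mathbb R^p_+$.

**CONDITION 2.3.** Either (a) $\rho$ is strictly increasing, or (b) $f$ is strictly M-concave. For $p=1$, where strict M-concavity is vacuous, (b) is to mean that $f$ is strictly decreasing on $(0,\infty)$.

These are the hypotheses of Theorem 4.2 of TT, with two points made explicit. One is the monotonicity in Condition 2.2, which TT state as a property of their class $\mathscr P_p$ just before their Lemma 4.2, and use in deriving it. The other is the meaning of (b) when $p=1$. Section 5 shows that the theorem is false if either point is dropped.

### 2.2. *Existence.*

Replacing $\rho(s)$ by $\rho(s/\sigma^2)$, we take $\sigma=1$. Identify $(\mu,\Gamma)$ with the function $q(x)=(x-\mu)'\Gamma^{-1}(x-\mu)$, whose only zero is its *center* $\mu$. The problem is then to minimize

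$$
L(q)=\int\rho(q(x))f(x)\,dx
\quad\text{over}\quad
\mathcal Q=\{x\mapsto\|Ax+b\|^2:\ |\det A|=1,\ b\in\mathbb R^p\}.
$$

A routine compactness argument gives the following.

**LEMMA 2.1.** *Under Condition 2.1, $L$ attains its minimum on $\mathcal Q$ for every density $f$.*

## 3. A reflection inequality.

By a *reflection* we mean a map $T$ of one of the following two types, with the coordinates not shown left unchanged:

$$
\begin{aligned}
&\text{Type I:}&& x_i\mapsto \ell(x)-x_i, &&\ell \text{ affine and not depending on } x_i;\\
&\text{Type II:}&& (x_i,x_j)\mapsto(cx_j,\ x_i/c), && i\ne j,\quad c>0.
\end{aligned}
$$

Each is an affine involution which preserves Lebesgue measure, so $q\circ T\in\mathcal Q$ whenever $q\in\mathcal Q$. Call $T$ *trivial* if $\ell\equiv0$ or $c=1$, that is, if it is a sign change or a transposition.

A reflection of type I moves points along lines parallel to an axis, and one of type II moves them along the hyperbolas on which $x_ix_j$ is constant. On these curves, our conditions say that $f$ is a nonincreasing function of the norm. To state this precisely, let

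$$
D_i=\{x:\ |x_i|>|x_j|\text{ for all }j\ne i\}.
$$

**LEMMA 3.1.** *Assume Condition 2.2. Let $T$ be a reflection, and suppose $x$ and $Tx$ have no zero coordinates. If $\|Tx\|<\|x\|$, then $f(Tx)\ge f(x)$. Under Condition 2.3(b), the inequality is strict if $T$ is of type II, or if $T$ is of type I and $x\in D_i$.*

The next lemma is the main step.

**LEMMA 3.2.** *Assume Conditions 2.1–2.3. Let $q\in\mathcal Q$ have center $\mu$, and let $T$ be a nontrivial reflection which preserves $q(x)+\lambda\|x\|^2$ for some $\lambda>0$. If $T$ is of type I, suppose also that $|\mu_i|=\max_j|\mu_j|$. Then $L(q\circ T)<L(q)$.*

## 4. Uniqueness of location and scatter.

**THEOREM 4.1** [Tatsuoka and Tyler (2000), Theorem 4.2]. *Under Conditions 2.1–2.3, for every $\sigma(F)>0$, the minimum of (1) over $\Theta(p)$ is attained at $(0,I_p)$ and nowhere else. Thus $\mu(F)=0$ and $V(F)=\sigma^2(F)I_p$.*

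**PROOF.** A minimizer exists by Lemma 2.1. Let $q$ be any minimizer, let $\mu$ be its center, and put $h(x)=q(x)+\|x\|^2$.

Take any $i$ for which $|\mu_i|$ is largest. Collecting the terms which contain $x_i$, write

$$
h(x)=a_ix_i\{x_i-\ell(x)\}+(\text{terms without }x_i),
$$

where $a_i>0$ and $\ell$ is affine and does not depend on $x_i$. The reflection $x_i\mapsto\ell(x)-x_i$ preserves $h$, so by Lemma 3.2 it is trivial. Hence $q$ is even in $x_i$, which gives $\mu_i=0$ and therefore $\mu=0$. Now every index $i$ qualifies, so $q$ is even in every coordinate and $h(x)=\sum_i a_ix_i^2$.

For $i\neq j$, the type II reflection with $c=(a_j/a_i)^{1/2}$ preserves $h$, so it too is trivial. Hence the $a_i$ are all equal, and $\Gamma$ is a multiple of $I_p$. Since $\det\Gamma=1$, we have $\Gamma=I_p$. □

## 5. Some comments on the theorem and its conditions.

Under Conditions 2.1–2.3, $(0,I_p)$ is also the only *local* minimizer of (1). To see this, let $q$ be a local minimizer and construct the reflections $T_\lambda$ of Section 4 from $q(x)+\lambda\|x\|^2$. Their coefficients are continuous in $\lambda\ge0$, because each $x_i^2$ has a positive coefficient in $q$. Also $q\circ T_0=q$, so $q\circ T_\lambda\to q$ as $\lambda\to0$. For small $\lambda>0$, Lemma 3.2 therefore forces $T_\lambda$ to be trivial, and the proof proceeds as before. This is relevant when MM-functionals are defined through local minima, as in Lopuhaä (2025).

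Under Conditions 2.1 and 2.2 alone, $(0,I_p)$ is still a minimizer: apply the theorem to $\rho(s)+\varepsilon(1-e^{-s})$ and let $\varepsilon\to0$. This is the weak inequality in Lemma 4.2 of TT. For a zero–one loss, it says that no ellipsoid has greater probability than the centered ball of the same volume.

The argument also yields Theorem 3.2 of TT, where $f$ is assumed only to be symmetric and strictly unimodal in each coordinate. For type I reflections, the strict inequality of Lemma 3.1 then holds by assumption, and case (b) of the proof of Lemma 3.2 applies unchanged. Thus, under Condition 2.1, every minimizer has $\mu=0$ and $\Gamma$ diagonal. We do not treat their Theorem 3.1, a separate result on location for densities with convex contours.

We end with the two examples. First, the monotonicity in Condition 2.2 does not follow from the other assumptions and cannot be dropped. Let

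$$
f(x)\propto\prod_{i=1}^p x_i^2e^{-x_i^2},\qquad \rho(s)=1-e^{-s},\qquad\sigma=1.
$$

This density is invariant under permutations and sign changes. It is strictly M-concave, since $\prod_i x_i$ takes the same value at comparable points and $\sum_i e^{2u_i}$ is strictly Schur-convex in $u$. A Gaussian integral shows that at $(\mu,I_p)$ the value of (1) is

$$
1-8^{-p/2}\prod_{i=1}^p(1+\mu_i^2)e^{-\mu_i^2/2}.
$$

Since $2e^{-1/2}>1$, this is smaller at $\mu=(1,\dots,1)'$ than at $\mu=0$.

Second, let $p=1$ and $\sigma=1$, let $f$ be uniform on $[-2,2]$, and let $\rho$ be the indicator of $(1,\infty)$. Then $f$ satisfies Condition 2.2 and is vacuously strictly M-concave, but every $\mu\in[-1,1]$ is a minimizer.

## APPENDIX

Put $r=\inf\{s:\rho(s)>\rho(\infty)/2\}$. By Condition 2.1, $0<r<\infty$ and

$$
\rho(s)\le\rho(\infty)/2<\rho(t)\qquad\text{whenever } s<r<t. \tag{2}
$$

**PROOF OF LEMMA 2.1.** Some open ball of radius $\sqrt r$ has positive probability, so $\inf L<\rho(\infty)$ by (2). Let $q_n(x)=\|A_nx+b_n\|^2$ be a minimizing sequence, and put $m_n=\|A_n\|+\|b_n\|$.

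If $m_n$ is unbounded, pass to a subsequence with $m_n\to\infty$ and $(A_n,b_n)/m_n\to(A,b)\ne(0,0)$. Then $q_n(x)\to\infty$ outside the null set $\{x:Ax+b=0\}$. This gives $L(q_n)\to\rho(\infty)$, a contradiction.

Hence a subsequence converges pointwise to some $q\in\mathcal Q$. The function $\rho$ has at most countably many discontinuities and the level sets of $q$ are null, so $L(q_n)\to L(q)$ along this subsequence by bounded convergence. □

**PROOF OF LEMMA 3.1.** Put $y=Tx$. By invariance under sign changes, we may replace all coordinates of $x$ and $y$ by their absolute values.

For type II, $y_iy_j=x_ix_j$ and $y_i^2+y_j^2<x_i^2+x_j^2$, so $y_i$ and $y_j$ lie strictly between $x_i$ and $x_j$. Thus $\log y$ is a convex combination of $\log x$ and a transposition of $\log x$, which gives $y\prec_M x$. As $y$ is not a permutation of $x$, both assertions follow.

For type I, $y_i<x_i$, so $f(y)\ge f(x)$. Suppose now that (b) holds and $x\in D_i$. For $p=1$, strictness is assumed. For $p\ge2$, fix $j\ne i$ and choose $t<1$ with $tx_i>\max(y_i,x_j)$. Form $z$ from $x$ by replacing $(x_i,x_j)$ with $(tx_i,x_j/t)$. Then $f(x)<f(z)$ as in the preceding paragraph, and $f(z)\le f(y)$ because $z\ge y$ coordinatewise. □

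**PROOF OF LEMMA 3.2.** The invariance assumption says that

$$
q(Tx)-q(x)=\lambda\big(\|x\|^2-\|Tx\|^2\big). \tag{3}
$$

Define

$$
\Delta(x)=\big[\rho(q(Tx))-\rho(q(x))\big]\,\big[f(Tx)-f(x)\big].
$$

Since $T$ is an involution preserving Lebesgue measure, expanding the product gives

$$
\int\Delta(x)\,dx=2\{L(q)-L(q\circ T)\}. \tag{4}
$$

By (3) and Lemma 3.1, both factors of $\Delta$ are nonnegative for almost all $x$ with $\|Tx\|<\|x\|$. Also $\Delta\circ T=\Delta$, and $\Delta$ vanishes on $N=\{x:\|Tx\|=\|x\|\}$. So $\Delta\ge0$ almost everywhere, and it remains to show that $\Delta\ne0$ on a set of positive measure.

Since $T$ is nontrivial, $N$ is the set $\{\ell(\ell-2x_i)=0\}$ for type I and $\{x_i=\pm cx_j\}$ for type II. It lies in the union of two hyperplanes, and is a single point when $p=1$.

*Case* (a). The first factor of $\Delta$ is nonzero off $N$. So if $\Delta=0$ almost everywhere, then $f\circ T=f$ almost everywhere, and $T$ preserves the law of $X$. So does the trivial reflection $S$ of the same type in the same coordinates, and hence so does $U=T\circ S$. But $U$ is the map

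$$
x_i\mapsto x_i+\ell(x)\qquad\text{or}\qquad(x_i,x_j)\mapsto(cx_i,\ x_j/c),
$$

with $\ell\not\equiv0$ or $c\ne1$. Thus $\|U^nX\|\to\infty$ almost surely, although every $U^nX$ has the law of $X$. This is impossible.

*Case* (b). Let $D=D_i$ for type I and $D=\mathbb R^p$ for type II. The surface $\{q=r\}$ meets the open set $D$: for type I, start at $\mu$, where $|\mu_i|$ is largest, and increase $|x_i|$ until $q=r$. The intersection is not contained in $N$. Indeed, for $p\ge2$ two hyperplanes cannot cover a nonempty open piece of the surface of an ellipsoid, and for $p=1$ the intersection has two points. By (3), there is therefore a point $x_0\in D$ with $q(x_0)=r\ne q(Tx_0)$.

Since $q$ takes values on both sides of $r$ arbitrarily near $x_0$, the open set

$$
G=\{x\in D:\ r\text{ lies strictly between }q(x)\text{ and }q(Tx)\}
$$

is nonempty. On $G$, the first factor of $\Delta$ is nonzero by (2). The second is nonzero almost everywhere on $G$ by Lemma 3.1, applied to whichever of $x$ and $Tx$ has the larger norm; for type I, that point lies in $D_i$ because $x$ does. Hence $\Delta\ne0$ almost everywhere on $G$. □
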